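\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rga}{\rho_{\mathrm{ga}}}
\newcommand{\rbc}{\rho_{\mathrm{bc}}}
\newcommand{\rme}{\rho_{\mathrm{mesh}}}

\title{The Regret Cost of a Bit in Multi-player Bandits\\ with No Collision Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players in a no-sensing multi-player bandit communicate by colliding, and pay for it in lost reward. \citet{shi2020} identified this link as a Z-channel and used it to connect a leader to each of $M-1$ followers. We ask for the least regret per bit of such communication, over all interactive protocols. For gathering messages at the leader, separate Z-channel transmissions are optimal. For broadcasting, they can be suboptimal by a factor of order $M/\log M$. We propose HAT-Cast, in which the followers collide with one another according to the syndrome of a Hamming code, so that one collision informs all of them at the full single-user efficiency. If the best arm has mean $\mu$ and the next $M-1$ have mean $\nu$, the optimal regret per broadcast bit is exactly
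\[
\frac{M\nu+(\mu-\nu)\left(1+\frac12+\dots+\frac1{M-1}\right)}{\log_2\frac{1}{1-\mu}}.
\]
For arbitrary Bernoulli means, HAT-Cast is exactly optimal with up to six players, within a factor $4/3$ of optimal for every $M$, and within a factor $1+o(1)$ as $M\to\infty$, uniformly in the means.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Forced collisions have become a standard tool in the decentralized multi-player multi-armed bandit (MP-MAB) problem. They were introduced as a means of sharing statistics in SIC-MMAB \citep{boursier2019}. In the no-sensing model, a player who receives a zero reward cannot tell whether she has collided. The EC-SIC algorithm of \citet{shi2020} treats this ambiguity as a Z-channel and protects the messages with an error correction code. Section~\ref{sec:related} reviews the later work.

The design of EC-SIC involves three choices. It aims at a short code, it replaces mesh communication by a leader who talks to each follower in turn, and in an enhanced version it moves the communication to arms with high means. The analysis charges $M$ units of regret for every step of communication. However, a step in which the players occupy the $M$ best arms is free, whichever player sits on whichever arm. Time is therefore only a proxy for the cost. This suggests a question on which all three choices depend: \emph{what is the least regret at which the players can communicate one bit?}

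For one sender and one receiver the answer is a capacity per unit cost in the sense of \citet{verdu1990}. A collision on the best arm loses $\mu_1+\mu_M$ and can carry $d=\log_2\frac1{1-\mu_1}$ bits, where $\mu_k$ is the $k$-th largest mean. One might expect a broadcast to cost $M-1$ times as much. The leader can jam only one arm at a time, and two followers who both listen on that arm jam each other.

We show that a broadcast is much cheaper. A collision is most informative to a player who did not expect it. Suppose that each of $c$ followers lacks a piece of the message that the other $c-1$ know. As in the hat-guessing puzzle, they can time their visits to the best arm so that a visitor is usually alone, and otherwise \emph{all $c$ arrive together}. The leader can predict every visit and moves out of the way. Each collision then surprises all $c$ followers and delivers $d$ new bits to each. Applying this with $c=2,3,\dots$ gives the harmonic sum in Table~\ref{tab:main}.

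We also prove a converse for arbitrary interactive protocols. It matches the algorithm exactly in the setting of Table~\ref{tab:main} and in several others, and to first order in $M$ for all means. Exact optimality for all means when $M\ge7$ is left open. The same arguments give the exact cost of gathering and the first-order cost of mesh communication.

\begin{table}[t]
\centering
\caption{Regret per Broadcast Bit when $\mu_2=\dots=\mu_M=\nu$}
\label{tab:main}
\medskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|lll|}
\hline
\textbf{Scheme} & \textbf{Reference} & \textbf{Regret per bit}\\
\hline
Z-channel code at capacity & \citet{shi2020} & $\le M(M-1)/C_Z$\\
Repetition on a good arm & \citet{huang2022} & $O(M^2\log(1/\delta))$\\
Best scheme in which followers never meet & this paper & $(M-1)(\mu_1+\nu)/d$\\
HAT-Cast & this paper & $(M\nu+(\mu_1-\nu)H_{M-1})/d$\\
Lower bound for all protocols & this paper & $(M\nu+(\mu_1-\nu)H_{M-1})/d$\\
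\hline
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize $H_n=\sum_{r\le n}1/r$; $\delta$: error probability; $C_Z$: Z-channel capacity for the worst arm. The first two rows are the costs charged by the analyses in those papers, which do not assume known means.}
\end{table}

\section{The No-Sensing Communication Problem}
\label{sec:model}

There are $K$ arms and $M$ players, with $2\le M\le K$. Arm $k$ produces Bernoulli rewards $X_k(t)$ of mean $\mu_k$, independently across arms and steps. We assume $1>\mu_1\ge\dots\ge\mu_K\ge0$ and $\mu_1>0$. Let $G_k(t)$ be the set of players who pull arm $k$ at step $t$. A player $j\in G_k(t)$ observes only her reward
\[
r^j(t)=X_k(t)\,\ind\{|G_k(t)|=1\}.
\]
We study a communication phase on its own. The players know $M$ and the means, and have distinct ranks $0,1,\dots,n$, where $n=M-1$. Player $0$ is the leader and $[n]=\{1,\dots,n\}$ is the set of followers. Messages are independent and uniform on $\{0,1\}^B$. There are three tasks.
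\begin{itemize}
\item \emph{Gathering.} Each follower has a message, and the leader must output all of them.
\item \emph{Broadcast.} The leader has a message, and every follower must output it.
\item \emph{Mesh.} Each player has a message, and every player must output all of them.
\end{itemize}
A communication phase of EC-SIC is a gathering followed by a broadcast. That of SIC-MMAB is a mesh.

A protocol may have any finite length $N$. A player's pulls and output are functions of her own message, her past rewards, and a shared random variable $\omega$ that is independent of the messages and the arms. This includes private randomization. The regret of the protocol is
\[
R=N\sum_{k\le M}\mu_k-\E\Big[\sum_{t=1}^N\sum_{j=0}^n r^j(t)\Big].
\]
Let $R^*(B,\delta)$ be the infimum of $R$ over protocols whose outputs are all correct with probability at least $1-\delta$. The \emph{regret per bit} of a task is
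\[
\rho=\lim_{\delta\downarrow0}\ \limsup_{B\to\infty}\frac{R^*(B,\delta)}{B}.
\]
We write $\rga$, $\rbc$ and $\rme$ for the three tasks. All our lower bounds also hold for the $\liminf$. With collision sensing these quantities would be zero, since the position of one collision among $2^B$ steps conveys $B$ bits.

The results are expressed through $d_k=\log_2\frac1{1-\mu_k}$, $d=d_1$, and
\[
\gamma_c=\mu_1+\sum_{k=M-c+2}^{M}\mu_k\qquad(2\le c\le M).
\]
Thus $\gamma_c$ is the loss in a step where $c$ players collide on arm $1$ and the others take the best remaining arms. Finally, set
\begin{equation}
\label{eq:U}
\kappa_1=\gamma_2,\qquad \kappa_r=\min_{2\le c\le r}\frac{\gamma_c}{c}\quad(2\le r\le M),\qquad U=\sum_{r=1}^{n}\kappa_r .
\end{equation}
Since $\gamma_2/r\le\kappa_r\le\gamma_2/2$ for $r\ge2$, we have $\gamma_2H_n\le U\le M\gamma_2/2$.

\section{The HAT-Cast Algorithm}
\label{sec:alg}

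HAT-Cast is summarized in Algorithm~\ref{alg:main}. It cuts the message into pieces of $b$ bits and runs for $n$ stages. After stage $r$, each piece is known to $r$ followers. A piece is delivered by a direct transfer or a group transfer, and every delivery is followed by a repair.

All pieces are encoded with one code $\{0,1\}^b\to\F_A^\ell$, where $A\ge M$ is a prime. Distinct codewords differ in almost all positions (Lemma~\ref{lem:code}). A receiver starts with the list of all $2^b$ candidates. Certain steps \emph{test} a value $a\in\F_A$ at a position $h\in[\ell]$. If her reward in such a step is positive, she deletes every candidate whose $h$-th symbol is $a$. She is \emph{undecided} while at least two candidates remain, and afterwards she deletes nothing. Her output is a remaining candidate, or an arbitrary string if there is none.

\subsection{Direct transfer}
\label{sec:direct}

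The receiver pulls arm $1$, the sender rests on arm $M$, and the other players occupy arms $2,\dots,M-1$. A symbol $x\in\F_A$ is sent in $A$ steps indexed by $a\in\F_A$, and step $a$ tests the value $a$. The sender moves to arm $1$ only in the step $a=x$. The $\ell$ symbols of the codeword are sent in order. This is pulse-position modulation, and each symbol costs $\gamma_2$.

\subsection{Group transfer}
\label{sec:group}

Let $G\subseteq[n]$ have size $c\ge2$. For each $i\in G$ there is a piece $w_i$, which follower $i$ wants and which the leader and the rest of $G$ know. The leader's home is arm $1$. The members of $G$ have homes $M-c+1,\dots,M$, and the other followers stay on arms $2,\dots,M-c$.

The positions $h=1,\dots,\ell$ are treated in turn. Let $x_i$ be the $h$-th symbol of the codeword of $w_i$. Regarding ranks as elements of $\F_A$, define
\begin{equation}
\label{eq:lines}
z=\Big(\sum_{j\in G}x_j,\ \sum_{j\in G}jx_j\Big),\qquad
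L_i=\Big\{(u,v)\in\F_A^2:\ v-iu=\sum_{j\in G\setminus\{i\}}(j-i)x_j\Big\}.
\end{equation}
The point $z$ is the syndrome of $(x_j)_{j\in G}$ in a shortened $A$-ary Hamming code. Follower $i$ can compute the line $L_i$, which consists of the syndromes compatible with the symbols she knows. The lines all pass through $z$ and have distinct slopes, so \emph{any two of them meet only at $z$}.

One step is assigned to each point $(u,v)\in\F_A^2$, and the players act as follows.
\begin{itemize}
\item Follower $i\in G$, decided or not, pulls arm $1$ if $(u,v)\in L_i$ and stays home otherwise. A step on $L_i$ tests the value $u-\sum_{j\in G\setminus\{i\}}x_j$ for her.
\item The leader pulls the home arm of $i$ if $(u,v)\in L_i\setminus\{z\}$, pulls arm $M-c+1$ if $(u,v)=z$, and stays home otherwise.
\end{itemize}
At every point other than $z$, the players occupy the $M$ best arms and lose nothing. At $z$ they lose $\gamma_c$. For this price, each of the $c$ followers obtains the same tests as in a direct transfer.

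\subsection{Repair}
\label{sec:repair}

A receiver may remain undecided after a transfer. The repair makes this as unlikely as desired, at bounded expected cost. It involves the receiver and a sender who knows the piece, which in HAT-Cast is the leader. The other players occupy arms $2,\dots,M-1$. The sender is initially \emph{active}. There are $J\ell$ rounds, each with two parts.
\begin{enumerate}
\item In one step, the sender pulls arm $1$. The receiver pulls arm $1$ if she is undecided, and arm $M$ otherwise. A positive reward makes the sender inactive for the rest of the repair.
\item In $A$ steps, an active sender transmits the next symbol as in Section~\ref{sec:direct}, cycling through the codeword. An inactive sender stays on arm $M$ while the receiver stays on arm $1$.
\end{enumerate}
The sender cannot become inactive while the receiver is undecided.

\begin{algorithm}[t]
\caption{The HAT-Cast Algorithm}
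\label{alg:main}
\begin{algorithmic}[1]
\Require the code, the repair parameter $J$, and minimizers $c_2,\dots,c_n$ in \eqref{eq:U}
\State Pad the message and cut it into pieces $w_\sigma$ of $b=\lceil B/n!\rceil$ bits, one for each permutation $\sigma$ of $[n]$
\Statex $\triangleright$ \texttt{Stage 1:}
\State For each $\sigma$, send $w_\sigma$ from the leader to $\sigma(1)$ by a direct transfer and a repair
\Statex $\triangleright$ \texttt{Later stages:}
\For{$r=2,\dots,n$}
\State Partition the permutations into orbits under cyclic rotation of the entries in positions $r-c_r+1,\dots,r$
\For{each orbit}
\State Let $G$ be the set of followers in these positions
\State For $i\in G$, let $w_i=w_\sigma$ for the unique $\sigma$ in the orbit with $\sigma(r)=i$
\State Run a group transfer for $G$, then a repair for each $i\in G$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
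\label{sec:analysis}

We state the two theorems first and then the lemmas behind them. Proofs not given in this section are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}
\label{thm:main}
The regret per bit satisfies the following.
\begin{enumerate}
\item $\rga=n\gamma_2/d$. This is also the regret per bit of broadcast if two followers are never allowed to pull the same arm.
\item $\rbc\le U/d$. Equality holds if $M\le6$, if $\mu_3=\mu_{M-1}$, or if $2\mu_{M-1}\ge\mu_1+\mu_M$.
\item For $M\ge3$ and all means,
\[
d\,\rbc\ge\max\Big\{\tfrac34U,\ U-\gamma_2(1+\ln\ln M)\Big\}.
\]
\item For $M\ge3$ and all means,
\[
M\big(U-\gamma_2(2+\ln\ln M)\big)\le d\,\rme\le MU .
\]
\end{enumerate}
\end{theorem}

Because $U\ge\gamma_2\ln M$, the theorem gives, uniformly in $K$ and in the means,
\[
\rbc=\Big(1-O\Big(\frac{\log\log M}{\log M}\Big)\Big)\frac Ud,\qquad
\rme=\Big(1-O\Big(\frac{\log\log M}{\log M}\Big)\Big)\frac{MU}d .
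\]
If $\mu_2=\dots=\mu_M=\nu$, then $\kappa_1=\mu_1+\nu$ and $\kappa_r=\nu+(\mu_1-\nu)/r$ for $r\ge2$. Hence
\begin{equation}
\label{eq:harmonic}
\rbc=\frac{M\nu+(\mu_1-\nu)H_{M-1}}{d}.
\end{equation}
If $2\mu_{M-1}\ge\mu_1+\mu_M$, groups of two suffice and $\rbc=M(\mu_1+\mu_M)/(2d)$.

The upper bounds are approached at a positive transmission rate. Moreover, the target error probability enters only the bound on the length.

\begin{theorem}
\label{thm:upper}
For every $\epsilon>0$ there is a constant $C=C(\epsilon,M,\mu_1)$ such that, for all $B\ge1$ and $\delta\in(0,1)$, HAT-Cast can be tuned to have error probability at most $\delta$ for every message, with
\[
N\le C\Big(B+\log_2\frac1\delta\Big),\qquad R\le(1+\epsilon)\frac{U}{d}B+C .
\]
Direct transfers and repairs achieve the same guarantees with $n\gamma_2$ in place of $U$, both for gathering and for broadcast without collisions between followers.
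\end{theorem}

\subsection{Transfers and repair}

Choose $\eta\in(0,1)$ with $\frac{1+\eta}{1-\eta}=1+\epsilon$, and a prime $A\ge M$ with $A^\eta\ge2^{1+d}$. For $b\ge1$, let $\ell=\lceil(1+\epsilon)b/d\rceil$. The first lemma is the Gilbert--Varshamov argument.

\begin{lemma}
\label{lem:code}
There is a code $\{0,1\}^b\to\F_A^\ell$ with minimum Hamming distance at least $(1-\eta)\ell$.
\end{lemma}

\begin{lemma}
\label{lem:transfer}
Suppose that the players enter a transfer with correct copies of the pieces they are meant to know. A direct transfer has regret $\ell\gamma_2$, and a group transfer of size $c$ has regret $\ell\gamma_c$. Each subsequent repair has expected regret at most a constant depending only on $\epsilon$ and $\mu_1$. Its receiver outputs a wrong piece with probability at most $2^{-(J+1)\eta b}$.
\end{lemma}

In stage $r$ each piece therefore costs $\ell\kappa_r$, apart from repairs. Summing over the stages leads to Theorem~\ref{thm:upper}.

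\subsection{Information and loss in a collision}

For the converse, fix any protocol and any nonempty set $S$ of players. Let $W_S$ be the messages held in $S$, let $W_{S^c}$ be the other messages, and let $Y_S$ be all rewards observed in $S$. If two members of $S$ pull the same arm, their zero rewards tell $S$ nothing new. Only collisions that contain exactly one member of $S$ can bring information in.

\begin{lemma}
\label{lem:info}
With information measured in bits,
\[
I(W_{S^c};Y_S\mid W_S,\omega)\le\Phi(S):=\E\sum_{t=1}^N\ \sum_{k:\,|G_k(t)|\ge2}d_k\,\ind\{|G_k(t)\cap S|=1\}.
\]
In particular, if $W_{S^c}$ consists of $B'$ bits and a member of $S$ outputs it with error probability at most $\delta$, then $\Phi(S)\ge(1-\delta)B'-1$.
\end{lemma}

The next lemma shows that nothing is gained by colliding on weaker arms, or on several arms at once.

\begin{lemma}
\label{lem:loss}
Every protocol satisfies
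\[
dR\ge\E\sum_{t=1}^N\ \sum_{k:\,|G_k(t)|\ge2}d_k\,\gamma_{|G_k(t)|}.
\]
\end{lemma}

\subsection{Weighting the cuts}

We combine the inequalities of Lemma~\ref{lem:info} over sets $S$ of all sizes. For $f:[m]\to\mathbb R$, write $\nabla f(c)=f(c)-f(c+1)$, and give each nonempty $S\subseteq[m]$ the weight
\[
\lambda_f(S)=\nabla^{|S|-1}f(m-|S|+1).
\]
Call $f$ \emph{admissible on $[m]$} if all these weights are nonnegative. This is a finite form of complete monotonicity. It is preserved by nonnegative linear combinations.

\begin{lemma}
\label{lem:weights}
For every $G\subseteq[m]$ of size $c\ge1$,
\begin{equation}
\label{eq:w1}
\sum_{S:\,|S\cap G|=1}\lambda_f(S)=c\,f(c).
\end{equation}
Furthermore,
\begin{equation}
\label{eq:w2}
\sum_{S\ne\emptyset}\lambda_f(S)=\sum_{c=1}^mf(c),\qquad
\sum_{S\ne\emptyset}(m-|S|)\lambda_f(S)=m\sum_{c=2}^mf(c).
\end{equation}
\end{lemma}

Every admissible $f\le\kappa$ will give a lower bound, and this bound is tight when $\kappa$ itself is admissible. To find a good $f$, we decompose $\kappa$ into the sequences $\varphi_j(c)=1/\min\{c,j\}$.

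\begin{lemma}
\label{lem:decomp}
Let $2\le m\le M$. There are $\beta_2,\dots,\beta_m\ge0$ with $\sum_j\beta_j=\gamma_2$ such that
\[
\kappa_c=\sum_{j=2}^m\beta_j\varphi_j(c)\qquad\text{for all }c\in[m].
\]
If $m=n$, and either $\mu_3=\mu_{M-1}$ or $2\mu_{M-1}\ge\mu_1+\mu_M$, then $\beta_j=0$ for $2<j<n$.
\end{lemma}

\begin{lemma}
\label{lem:approx}
Let $2\le j\le m\le M$ and $M\ge3$. If $j\in\{2,m\}$ or $m\le5$, then $\varphi_j$ is admissible on $[m]$. In every case there is an admissible $f_j\le\varphi_j$ on $[m]$ with
\[
\sum_{c=1}^m\big(\varphi_j(c)-f_j(c)\big)\le\min\Big\{1+\ln\ln M,\ \frac14\sum_{c=1}^m\varphi_j(c)\Big\}.
\]
\end{lemma}

\subsection{Overall regret per bit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the mesh, each player acts as the leader of one broadcast with error probability $\delta/M$.

\emph{Part 1.} Every $\gamma_c$ is at least $\gamma_2$. For gathering, Lemmas~\ref{lem:info} and~\ref{lem:loss} therefore give
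\[
dR\ge\gamma_2\Phi(\{0\})\ge\gamma_2\big((1-\delta)nB-1\big).
\]
In a broadcast where followers never meet, each collision contains exactly one follower. Hence $dR\ge\gamma_2\sum_{i\in[n]}\Phi(\{i\})\ge n\gamma_2((1-\delta)B-1)$.

\emph{Parts 2 and 3.} Let $f\le\kappa$ be admissible on $[n]$. Consider a collision $G_k(t)$ that contains $c\ge1$ followers, and possibly the leader. It has at least $\max\{c,2\}$ members, so by \eqref{eq:U} and \eqref{eq:w1},
\[
\gamma_{|G_k(t)|}\ge\gamma_{\max\{c,2\}}\ge c\kappa_c\ge cf(c)=\sum_{\emptyset\ne S\subseteq[n]}\lambda_f(S)\,\ind\{|G_k(t)\cap S|=1\}.
\]
Insert this in Lemma~\ref{lem:loss}. Every nonempty $S\subseteq[n]$ must decode the message, so Lemma~\ref{lem:info} and \eqref{eq:w2} give
\begin{equation}
\label{eq:converse}
dR\ge\sum_{S\ne\emptyset}\lambda_f(S)\Phi(S)\ge\big((1-\delta)B-1\big)\sum_{c=1}^nf(c).
\end{equation}
If $M=2$, then $\kappa$ is trivially admissible on $[1]$. In the other cases of part~2 it is admissible on $[n]$ by Lemmas~\ref{lem:decomp} and~\ref{lem:approx}. Taking $f=\kappa$ proves part~2. For part~3, take $f=\sum_j\beta_jf_j$. The same two lemmas give
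\[
U-\sum_{c=1}^nf(c)\le\min\{\gamma_2(1+\ln\ln M),\ U/4\}.
\]

\emph{Part 4.} Relabel the players as $[M]$, and take $f=\sum_j\beta_jf_j$ with $m=M$. A collision of size $c\ge2$ has $\gamma_c\ge cf(c)$, so again $dR\ge\sum_S\lambda_f(S)\Phi(S)$. Now $\Phi(S)\ge(1-\delta)(M-|S|)B-1$. By \eqref{eq:w2},
\[
d\,\rme\ge M\sum_{c=2}^Mf(c)\ge M\Big(\sum_{c=1}^M\kappa_c-\gamma_2(1+\ln\ln M)-f(1)\Big).
\]
The claim follows from $\sum_{c\le M}\kappa_c\ge U$ and $f(1)\le\gamma_2$.
\end{proof}

\section{Algorithm Enhancement}
\label{sec:enhance}

The constant in Theorem~\ref{thm:upper} is large, in part because there are $n!$ pieces. If only pairs are used and $n\ge3$, then $2n$ pieces suffice. Place the followers on a ring, and keep the permutations that walk around it from any starting point in either direction. In each stage $r\ge2$, every two neighbours have exactly one piece to pass in each direction, and one group transfer passes both. This version costs $M\gamma_2/(2d)$ per bit for all means. It is optimal when $2\mu_{M-1}\ge\mu_1+\mu_M$.

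The algorithm also needs less knowledge than the converse grants. It suffices to agree on $M$ distinct arms, labelled $1,\dots,M$ in any order, on the group sizes $c_r$, and on a number $d>0$ with $\mathbb P(X_1=0)\le2^{-d}$. The rewards may have any distributions on $[0,1]$. The proof of Theorem~\ref{thm:upper} then applies with $1-2^{-d}$ in place of $\mu_1$ in the constants, and with $\gamma_2+\sum_{r=2}^n\gamma_{c_r}/c_r$ in place of $U$. It bounds the loss relative to sitting on the chosen arms. If those arms are suboptimal, sitting on them has a further cost, which this paper does not analyze.

\section{Examples}
\label{sec:examples}

The smallest gain occurs with three players and equal means. Two direct transfers use $2$ collisions per $d$ bits. HAT-Cast sends half of the message to each follower, which uses $1$ collision per $d$ bits. The followers then exchange their halves in a group transfer, which uses another $1/2$. By Theorem~\ref{thm:main}, no protocol has smaller regret per bit.

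Table~\ref{tab:num} evaluates \eqref{eq:harmonic} for twenty players. For large $M$, the saving tends to a factor $2$ when the means are equal. As $\nu\to0$, it tends to $(M-1)/H_{M-1}$. In that limit the optimal mesh costs only about $\ln M$ times as much as gathering at a leader, whereas a mesh of separate direct transfers costs $M$ times as much.

\begin{table}[h]
\centering
\caption{Optimal Regret per Broadcast Bit for $M=20$, $\mu_1=0.5$, $\mu_2=\dots=\mu_M=\nu$}
\label{tab:num}
\medskip
\begin{tabular}{|l|cccc|}
\hline
$\nu$ & $0.5$ & $0.3$ & $0.1$ & $0.01$\\
\hline
Followers never meet & $19.00$ & $15.20$ & $11.40$ & $9.69$\\
All protocols & $10.00$ & $6.71$ & $3.42$ & $1.94$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

The closest work is \citet{shi2020}, which supplies the Z-channel model and the leader--follower tasks considered here. \citet{shishen2021} extend the coding approach to collision-dependent rewards. \citet{huang2022} send all messages through one good arm, which removes the dependence on the worst mean. \citet{zhang2025} define a two-player bandit channel and study its error exponents and achievable rates. \citet{zhang2026a} use it for synchronization with a universal decoder, and \citet{zhang2026b} study symmetry breaking over multiway channels. To our knowledge, the least regret per bit has not been determined before, and collisions among receivers have not been used to lower the cost of a broadcast.

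For a memoryless channel with a free input, \citet{verdu1990} shows that the capacity per unit cost is the largest ratio of divergence to cost. The point-to-point value $\gamma_2/d$ is that formula for the Z-channel on the best arm, and Lemma~\ref{lem:info} combines his argument with the cut-set bound \citep{elgamal2011}. \citet{jain2009} bound the energy per bit of multicast in wireless networks, where many receivers can overhear a transmission at no cost. In our model, receivers who listen on the same arm destroy each other's observations. The payoff lost by signalling through actions in a repeated game is studied by \citet{gossner2006}.

Three ingredients of HAT-Cast have precedents elsewhere. The use of a Hamming code so that one player acts alone or all act together comes from the hat puzzle of \citet{ebert1998}; see also \citet{lenstra2002}. Serving $c$ users at once, when each wants what the others know, is the principle behind the harmonic sum of \citet{maddahali2012} and behind coded caching \citep{maddahali2014}. In those works a transmitter sends a coded combination, whereas here the receivers produce the signal themselves. The repair is a form of zero-error transmission with noisy feedback, as in \citet{asadi2017}.

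\section{Conclusion}
\label{sec:conc}

We have measured communication in the no-sensing MP-MAB model by the reward it destroys. Under this measure it is optimal to gather messages by sparse signalling on the best arm, one follower at a time. A broadcast should instead be carried mostly by collisions among the followers, which reduces its cost by a factor of up to $(M-1)/H_{M-1}$. Two questions remain open. We do not know whether $\rbc=U/d$ for all means when $M\ge7$, because $\kappa$ can then fail to be admissible. We also do not know the exact cost of the mesh, even for two players.

\begin{thebibliography}{99}
\small

\bibitem[Asadi and Devroye(2017)]{asadi2017}
Asadi, M. and Devroye, N. (2017). The adaptive zero-error capacity for a class of channels with noisy feedback. arXiv:1704.01215.

\bibitem[Boursier and Perchet(2019)]{boursier2019}
Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}.

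\bibitem[Ebert(1998)]{ebert1998}
Ebert, T. (1998). \emph{Applications of Recursive Operators to Randomness and Complexity}. PhD thesis, University of California, Santa Barbara.

\bibitem[El Gamal and Kim(2011)]{elgamal2011}
El Gamal, A. and Kim, Y.-H. (2011). \emph{Network Information Theory}. Cambridge University Press.

\bibitem[Gossner et~al.(2006)]{gossner2006}
Gossner, O., Hern\'andez, P., and Neyman, A. (2006). Optimal use of communication resources. \emph{Econometrica}, 74(6).

\bibitem[Huang et~al.(2022)]{huang2022}
Huang, W., Combes, R., and Trinh, C. (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. In \emph{COLT}.

\bibitem[Jain et~al.(2009)]{jain2009}
Jain, A., Kulkarni, S.~R., and Verd\'u, S. (2009). Multicasting in large wireless networks: Bounds on the minimum energy per bit. arXiv:0905.3858.

\bibitem[Lenstra and Seroussi(2002)]{lenstra2002}
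Lenstra, H.~W. and Seroussi, G. (2002). On hats and other covers. In \emph{IEEE ISIT}.

\bibitem[Maddah-Ali and Niesen(2014)]{maddahali2014}
Maddah-Ali, M.~A. and Niesen, U. (2014). Fundamental limits of caching. \emph{IEEE Trans. Inf. Theory}, 60(5).

\bibitem[Maddah-Ali and Tse(2012)]{maddahali2012}
Maddah-Ali, M.~A. and Tse, D. (2012). Completely stale transmitter channel state information is still very useful. \emph{IEEE Trans. Inf. Theory}, 58(7).

\bibitem[Shi and Shen(2021)]{shishen2021}
Shi, C. and Shen, C. (2021). Multi-player multi-armed bandits with collision-dependent reward distributions. arXiv:2106.13669.

\bibitem[Shi et~al.(2020)]{shi2020}
Shi, C., Xiong, W., Shen, C., and Yang, J. (2020). Decentralized multi-player multi-armed bandits with no collision information. In \emph{AISTATS}. arXiv:2003.00162.

\bibitem[Verd\'u(1990)]{verdu1990}
Verd\'u, S. (1990). On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory}, 36(5):1019--1030.

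\bibitem[Zhang et~al.(2025)]{zhang2025}
Zhang, R., Combes, R., and Yang, S. (2025). The bandit channel. In \emph{IEEE Information Theory Workshop}.

\bibitem[Zhang et~al.(2026a)]{zhang2026a}
Zhang, R., Miyamoto, H., Combes, R., and Yang, S. (2026a). An efficient synchronization scheme for distributed bandits. arXiv:2611.09806.

\bibitem[Zhang et~al.(2026b)]{zhang2026b}
Zhang, R., Combes, R., and Yang, S. (2026b). Symmetry breaking over multiway channels. arXiv:2611.09466.

\end{thebibliography}

\appendix

\section{Proofs for the Upper Bound}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
A word at distance less than $(1-\eta)\ell$ from a given word agrees with it in more than $\eta\ell$ positions. Choosing the set of agreements first shows that there are at most $2^\ell A^{(1-\eta)\ell}$ such words. A maximal code of the required distance therefore has at least $(A^\eta/2)^\ell\ge2^{d\ell}\ge2^b$ words.
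\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

\begin{proof}
\emph{The transfer.} Fix a position $h$. In a direct transfer, exactly one step has a collision. In that step the rewards of arms $1$ and $M$ are lost, and in all other steps the players occupy arms $1,\dots,M$.

In a group transfer, $z\in L_i$ for every $i\in G$, because
\[
\sum_{j\in G}jx_j-i\sum_{j\in G}x_j=\sum_{j\in G\setminus\{i\}}(j-i)x_j .
\]
The ranks are distinct in $\F_A$, so every other point lies on at most one line. At such a point, either everyone is at home or the leader has exchanged arms with one follower. At $z$, the members of $G$ collide on arm $1$ and the other players occupy arms $2,\dots,M-c+1$, for a loss of $\gamma_c$. This gives the stated regrets.

As $(u,v)$ runs over $L_i$, the tested value $u-\sum_{j\in G\setminus\{i\}}x_j$ runs once over $\F_A$, and it equals $x_i$ exactly at $z$. Thus, in both kinds of transfer, the true symbol is tested during a collision. Each wrong value is tested once, with the receiver alone on arm $1$.

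\emph{The error probability.} An undecided receiver collides with the sender in the first step of every repair round. The sender therefore stays active as long as the receiver is undecided, and the previous paragraph applies to the repair as well. In particular, the true piece is never deleted.

Call the transfer the first \emph{pass}, and each block of $\ell$ repair rounds a further pass. Suppose that the receiver is undecided after $p$ passes. Then some wrong candidate has survived them all. For a fixed candidate, this requires $X_1(t)=0$ at a fixed set of at least $p(1-\eta)\ell$ steps. Since $d(1-\eta)\ell\ge(1+\eta)b$, a union bound gives
\begin{equation}
\label{eq:pass}
\mathbb P(\text{undecided after $p$ passes})\le2^b\,2^{-p(1+\eta)b}\le2^{-p\eta b}.
\end{equation}
Taking $p=J+1$ bounds the error probability.

\emph{The cost of the repair.} A round that starts with an active sender costs at most $2\gamma_2\le4$, and any other round costs nothing. By \eqref{eq:pass}, the expected number of rounds that start with an undecided receiver is at most
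\[
\ell\sum_{p\ge1}2^{-p\eta b}=\frac{\ell}{2^{\eta b}-1}\le\frac{\ell}{\eta b\ln2}\le\frac{1+(1+\epsilon)/d}{\eta\ln2}.
\]
Once she has decided, each round makes the sender inactive with probability $\mu_1$. This adds at most $1/\mu_1$ active rounds in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\epsilon$, $M$ and $\mu_1$. Say that a delivery \emph{fails} if its receiver outputs a wrong piece. The schedule is fixed in advance, and after a failure the players continue with the values they hold.

We first check that, until a failure occurs, every transfer satisfies the hypothesis of Lemma~\ref{lem:transfer}. Suppose that after stage $r-1$ each $w_\sigma$ is known to $\sigma(1),\dots,\sigma(r-1)$. Each orbit in stage $r$ has exactly $c_r$ elements. They share the set $G$, and each $i\in G$ is in position $r$ in exactly one of them. For that permutation $\sigma$ we have $G\setminus\{i\}\subseteq\{\sigma(1),\dots,\sigma(r-1)\}$, as required. Stage $r$ delivers $w_\sigma$ to $\sigma(r)$, which continues the induction. After stage $n$, every follower knows every piece.

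There are $n\cdot n!$ deliveries. By considering the first one that fails, the probability of any failure is at most $n\cdot n!\,2^{-(J+1)\eta b}$. Let $J\ge0$ be the least integer for which this is at most $\delta$. Then $(J+1)b\le b+\eta^{-1}\log_2(n\cdot n!/\delta)$, and
\[
N\le n\cdot n!\,\big(A^2+J(A+1)\big)\ell=O\big((J+1)b\big)=O\big(B+\log_2(1/\delta)\big).
\]

Stage $1$ has $n!$ direct transfers, and stage $r\ge2$ has $n!/c_r$ group transfers. The transfers that begin before any failure, together with their repairs, have expected regret at most
\[
n!\,\ell\Big(\gamma_2+\sum_{r=2}^n\frac{\gamma_{c_r}}{c_r}\Big)+O(1)=n!\,\ell\,U+O(1)\le(1+\epsilon)\frac UdB+O(1).
\]
The remaining steps contribute at most $MN$ times the probability of a failure. This is $O\big((J+1)b\,2^{-(J+1)\eta b}\big)=O(1)$.

For gathering, and for broadcast without collisions between followers, use $n$ direct transfers with $b=B$, each followed by a repair. Every collision is then between the leader and one follower, and the same estimates apply.
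\end{proof}

\section{Proofs for the Lower Bound}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
Let $Y_t=(r^j(t))_{j\in S}$ and $V_t=(\omega,W_S,Y_1,\dots,Y_{t-1})$. Let $F_t$ consist of $\omega$, all messages, and all players' rewards before step $t$. Then $V_t$ determines the pulls of $S$ at step $t$, and $F_t$ determines all pulls.

Let $P_t$ be the law of $Y_t$ given $F_t$. Let $Q_t$ be the law that $Y_t$ would have if the members of $S$ made the same pulls and the other players were absent. Since $Q_t$ is a function of $V_t$,
\[
I(W_{S^c};Y_t\mid V_t)\le I(F_t;Y_t\mid V_t)=\E D(P_t\|Q_t)-\E D(P_{Y_t|V_t}\|Q_t)\le\E D(P_t\|Q_t).
\]
Both $P_t$ and $Q_t$ are product measures over the members of $S$. For a member on arm $k$ there are three cases.
\begin{itemize}
\item If she is alone, her reward is Bernoulli$(\mu_k)$ under both laws.
\item If another member of $S$ is on arm $k$, her reward is zero under both laws.
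\item Otherwise $|G_k(t)|\ge2$ and $|G_k(t)\cap S|=1$. Her reward is zero under $P_t$ and Bernoulli$(\mu_k)$ under $Q_t$, which contributes $d_k$ to the divergence.
\end{itemize}
Summing over $t$ and using the chain rule proves the first claim. The second is Fano's inequality, as $W_{S^c}$ is uniform and independent of $(W_S,\omega)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}

\begin{proof}
Let $\tau(a)$ be the sum of the $a$ smallest numbers among $\mu_1,\dots,\mu_M$. Then $\gamma_c=\mu_1+\tau(c-1)$, and $\tau(a+a')\ge\tau(a)+\tau(a')$ whenever $a+a'\le M$.

Fix a step and the pulls in it. Let $\mathcal K$ be the set of arms with a collision, let $g_k=|G_k(t)|$, and let $a=\sum_{k\in\mathcal K}(g_k-1)$. Exactly $M-a$ distinct arms are pulled, so their means sum to at most $\sum_{k\le M}\mu_k-\tau(a)$. The arms in $\mathcal K$ pay nothing. The expected loss in the step is thus at least
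\[
\tau(a)+\sum_{k\in\mathcal K}\mu_k\ge\sum_{k\in\mathcal K}\big(\mu_k+\tau(g_k-1)\big).
\]
The function $x\mapsto-\log_2(1-x)$ is convex and vanishes at $0$, so $d_k/d\le\mu_k/\mu_1\le1$. It follows that $\mu_k+\tau(g_k-1)\ge(d_k/d)\gamma_{g_k}$. Sum over the steps and take expectations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
Let $\mathsf Tf(c)=f(c+1)$, so that $\nabla+\mathsf T$ is the identity. For $i\in G$, a set $S$ with $S\cap G=\{i\}$ consists of $i$ and $k$ of the $m-c$ elements outside $G$, for some $k$. Hence
\begin{equation}
\label{eq:single}
\sum_{S:\,S\cap G=\{i\}}\lambda_f(S)=\sum_{k=0}^{m-c}\binom{m-c}{k}\nabla^kf(m-k)=(\nabla+\mathsf T)^{m-c}f(c)=f(c).
\end{equation}
Summing over $i\in G$ gives \eqref{eq:w1}.

With $G=[c]$ and $i=c$, identity \eqref{eq:single} says that the sets with least element $c$ have total weight $f(c)$. This proves the first identity in \eqref{eq:w2}. It also shows that the nonempty sets avoiding the element $1$ have total weight $\sum_{c=2}^mf(c)$. By symmetry the same holds for each of the $m$ elements, and adding these sums proves the second identity.
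\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

\begin{proof}
Put $\alpha_1=\gamma_2$ and, for $2\le c\le M-1$,
\[
\alpha_c=c(c+1)\Big(\frac{\gamma_c}{c}-\frac{\gamma_{c+1}}{c+1}\Big)=\gamma_c-c\,\mu_{M-c+1}.
\]
This sequence is nonincreasing, because $\alpha_1-\alpha_2=2\mu_{M-1}$ and
\[
\alpha_c-\alpha_{c+1}=(c+1)(\mu_{M-c}-\mu_{M-c+1})\qquad(2\le c\le M-2).
\]
So $\gamma_c/c$ decreases while $\alpha_c>0$ and is nondecreasing afterwards. Writing $\alpha^+=\max\{\alpha,0\}$, we obtain
\[
\kappa_c-\kappa_{c+1}=\frac{\alpha_c^+}{c(c+1)}\qquad(1\le c\le M-1),
\]
where the case $c=1$ follows directly from \eqref{eq:U}.

Define $\beta_j=\alpha_{j-1}^+-\alpha_j^+$ for $2\le j<m$, and $\beta_m=\alpha_{m-1}^+$. These numbers are nonnegative, and $\sum_{j>c}\beta_j=\alpha_c^+$ for $1\le c<m$. In particular $\sum_j\beta_j=\gamma_2$, so the sequences $\kappa$ and $\sum_j\beta_j\varphi_j$ agree at $c=1$. They also have the same differences, since $\nabla\varphi_j(c)=\ind\{c<j\}/(c(c+1))$. Hence they agree on $[m]$.

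Now let $m=n$. If $\mu_3=\mu_{M-1}$, then $\alpha_2=\dots=\alpha_{n-1}$. If $2\mu_{M-1}\ge\mu_1+\mu_M$, then $\alpha_c^+=0$ for all $c\ge2$. In both cases $\beta_j=0$ for $2<j<n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

\begin{proof}
For $\theta\in[0,1]$, the sequence $\theta^{c-1}$ gives $S$ the weight $\theta^{m-|S|}(1-\theta)^{|S|-1}$, with the convention $0^0=1$. It is therefore admissible. So are the constant $1$, the indicator $\ind\{c=1\}$, and the sequence $\theta^c/c=\int_0^\theta u^{c-1}\,\mathrm du$.

This covers $\varphi_2(c)=\frac12+\frac12\ind\{c=1\}$ and $\varphi_m(c)=1/c$. For $m\le5$ three cases remain, and they are checked directly:
\[
\begin{array}{c|l|l}
(m,j)&j\varphi_j&\text{weights for }|S|=1,\dots,m\\ \hline
(4,3)&(3,\ 3/2,\ 1,\ 1)&(1,\ 0,\ 1/2,\ 1/2)\\
(5,3)&(3,\ 3/2,\ 1,\ 1,\ 1)&(1,\ 0,\ 0,\ 1/2,\ 0)\\
(5,4)&(4,\ 2,\ 4/3,\ 1,\ 1)&(1,\ 0,\ 1/3,\ 0,\ 1)
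\end{array}
\]

For the general claim, take $f_2=\varphi_2$. For $j\ge3$, let $y=\ln(m/j)$ and $\theta=e^{-y/j}$, so that $\theta^j=j/m$. Define the admissible sequence
\[
f_j(c)=\frac{1-\theta^j}{j}+\frac{\theta^c}{c}.
\]
The function $c\mapsto c(1-\theta^j)/j+\theta^c$ is convex and equals $1$ at $c=0$ and at $c=j$. Thus $f_j(c)\le1/c$ for $c\le j$. For $c\ge j$ we have $\theta^c/c\le\theta^j/j$, and so $f_j(c)\le1/j$. This proves $f_j\le\varphi_j$.

Next, $\sum_{c\le m}\varphi_j(c)=H_j+m/j-1$, while the constant part of $f_j$ sums to $m/j-1$. Since $(1-e^{-u})/u$ is decreasing,
\[
\sum_{c=1}^m\big(\varphi_j(c)-f_j(c)\big)=H_j-\sum_{c=1}^m\frac{\theta^c}{c}\le\sum_{c=1}^j\frac{1-e^{-cy/j}}{c}\le\int_0^y\frac{1-e^{-u}}{u}\,\mathrm du .
\]
The integrand is at most $\min\{1,1/u\}$, and $y\le\ln M$ with $\ln M>1$. So the integral is at most $1+\ln\ln M$.

The integrand is also at most $1/(1+u/2)$, an inequality equivalent to $\tanh(u/2)\le u/2$. So the integral is at most $2\ln(1+y/2)$. We bound this concave function by its tangent at $y=1$, and use $2\ln\frac32-\frac23<\frac5{24}$, $\frac23<\frac e4$, $ey\le e^y$ and $H_j-1\ge\frac56$:
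\[
2\ln\Big(1+\frac y2\Big)\le2\ln\frac32+\frac23(y-1)\le\frac14\Big(\frac56+ey\Big)\le\frac14\big(H_j-1+e^y\big)=\frac14\sum_{c=1}^m\varphi_j(c).\qedhere
\]
\end{proof}

\end{document}
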